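# An approximation scheme for choice network revenue management with stationary arrivals on minor-free structures

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic program of choice network revenue management is usually replaced by a deterministic linear program, the $CDLP$. Strauss and Talluri showed that $CDLP$ has a compact equivalent when the consideration sets overlap in a tree. With small capacities, however, $CDLP$ can exceed the optimal revenue by a constant factor. We show that structure makes the dynamic program itself tractable.

Join each segment to the products it considers and each product to the resources it uses. If this graph excludes a fixed minor, as trees, graphs of bounded treewidth and planar graphs do, then for every fixed $\varepsilon>0$ a policy earning a fraction $1-\varepsilon$ of the optimal expected revenue can be computed in polynomial time. We assume stationary arrivals, substitutable choice and a bounded number of resources per product. Each segment either considers a bounded number of products or follows a multinomial logit model with bounded total attraction. Capacities, prices, the horizon and the number of segments sharing a product are arbitrary.

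Unless P = NP, no such scheme exists for general graphs. With arbitrary time-varying arrival rates, approximation within some constant factor is PSPACE-hard even when the overlaps form a star and the graph has treewidth two.

**Keywords:** network revenue management, consideration sets, dynamic programming, approximation schemes

## 1 Introduction and literature review

In network revenue management (RM) a firm holds fixed stocks of several resources and sells products that each consume a few of them. Customers arrive at random and choose among the products on display, so the firm controls its sales by varying the offer set. The best control solves a dynamic program whose number of states is exponential in the number of resources.

Most work replaces the dynamic program by the choice deterministic linear program ($CDLP$) of Gallego et al. [15] and Liu and van Ryzin [19]. Even this program is hard when the consideration sets of the segments overlap (Bront et al. [6]). Meissner et al. [21] proposed a relaxation, $SDCP+$, in which each segment has its own distribution over offer sets and *product cuts* make the distributions agree on overlaps. Strauss and Talluri [24] proved that $SDCP+=CDLP$ when the intersection graph of the consideration sets is a forest.

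That result leaves the dynamic program unsolved. With one unit of stock and one expected customer over a long horizon, $CDLP$ sells the unit for certain, while no policy sells it with probability much above $1-1/e$. Policies derived from $CDLP$ are asymptotically optimal when capacities and demand grow together (Liu and van Ryzin [19], Jasin and Kumar [17]). Value function approximations give tighter bounds (Zhang and Adelman [26]), but not to a prescribed accuracy. For arbitrary capacities the known guarantees are constant factors, such as the $1/(1+L)$ of Ma et al. [20] for products with at most $L$ resources.

Approximation schemes against the optimal policy are known in a few related models. The closest are those of Anari et al. [2] and DeHaan and Pashkovich [8]. They allow time-varying demand, but their capacity constraints are laminar and their customers do not choose among products. AmaniHamedani et al. [1] treat matching queues. On general bipartite graphs with time-varying demand, Papadimitriou et al. [23] show that approximating the optimal policy is PSPACE-hard.

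This paper gives a polynomial-time approximation scheme for the dynamic program of [24], under the assumptions on choice in §2, whenever the graph linking segments, products and resources excludes a fixed minor. To our knowledge no scheme was known even when this graph is a tree.

The difficulty lies in vertices of high degree. One product or resource may be shared by thousands of segments, so the network cannot be cut into small independent pieces. The right decision on a shared product depends on the stocks of all the resources around it. We group the vertices into blocks of bounded size, arranged in a shallow tree. We then show that it is nearly optimal for each block to follow a contingency plan that reacts only to itself and its ancestors. The plans are chosen by a linear program with the form of $SDCP+$, with plans in place of offer sets.

Several ingredients come from elsewhere. Deleting a few vertices to simplify the graph is Baker's technique [3], in the forms of [9, 10, 11]. The separation of small from large capacities appears in [2]. Our removal of excess demand is a fractional sunflower argument [13]. The distinction between heavy and light parts resembles that between major and minor players in mean field theory [16]. Gluing distributions along a tree goes back to Vorob'ev [25] and underlies [24].

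In §2 we state the model and the main theorem. In §3 we pass through a series of approximations to the linear program. In §4 we show that it is nearly equivalent to the dynamic program. In §5 we give applications, in §6 we examine the limits of the result, and in §7 we conclude.

## 2 Model and notation

### 2.1 The dynamic program

Resource $i\in I$ has integer capacity $c_i\ge1$. Product $j\in J$ has price $r_j\ge0$ and uses one unit of each resource in $A_j\subseteq I$. There are $T$ periods. In each period at most one customer arrives, and she belongs to segment $l$ with probability $\lambda_l$.

The firm chooses an offer set $S$ without seeing the segment. A customer of segment $l$ has consideration set $C_l$. She buys $j\in S\cap C_l$ with a probability $P^l_j(S)$ that depends only on $S\cap C_l$. Put $P_j(S)=\sum_l\lambda_lP^l_j(S)$, and let $J(c)$ be the set of products in stock at capacity vector $c$. Identifying $A_j$ with its incidence vector, the value function satisfies $V_T=0$ and
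$$V_t(c)=V_{t+1}(c)+\max_{S\subseteq J(c)}\sum_{j\in S}P_j(S)\big[r_j-V_{t+1}(c)+V_{t+1}(c-A_j)\big].\tag{1}$$
We write $V^{DP}$ for $V_0$ at the initial capacities. The data are rational, and $T$ and the capacities are given in binary.

### 2.2 The structure graph and the main result

The *structure graph* has a vertex for each segment, product and resource. It joins $l$ to each $j\in C_l$, and $j$ to each $i\in A_j$. Fix an integer $\kappa$ and assume the following.

- **(A1)** Products are substitutes: $P^l_j(S)\ge P^l_j(S')$ whenever $j\in S\subseteq S'$.
- **(A2)** Every product uses at most $\kappa$ resources. Every segment either has $|C_l|\le\kappa$, with choice probabilities given by a table, or follows a multinomial logit (MNL) model with no-purchase weight $1$ and product weights summing to at most $\kappa$.
- **(A3)** The structure graph does not have the complete graph $K_\kappa$ as a minor.

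All random utility models satisfy (A1). Planar graphs satisfy (A3) with $\kappa=5$, and graphs of treewidth $k$ satisfy it with $\kappa=k+2$.

**Theorem 1.** *Fix $\kappa$ and $\varepsilon>0$. There is a polynomial-time algorithm that, given an instance satisfying (A1)–(A3), computes a number $U\ge(1-\varepsilon)V^{DP}$ and a randomized policy with expected revenue at least $U$. The policy takes expected polynomial time per period.*

We allow the policy to sample exactly from standard distributions. In the proof, $1/\varepsilon$ is a large integer and we obtain the factor $1-O(\kappa\varepsilon)$, which suffices. A quantity is *bounded* if it is at most a function of $\kappa$ and $\varepsilon$.

The two kinds of segment in (A2) have a common form. Put $\Lambda=2^\kappa$. There are numbers $v_{lj}\ge0$ with $\sum_jv_{lj}\le1$, and $\Lambda$-Lipschitz functions $\varphi_{lj}:[0,1]\to[0,1]$ with $\varphi_{lj}(v_{lj})=1$, such that for $j\in S\cap C_l$
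$$P^l_j(S)=P^l_j(\{j\})\,\varphi_{lj}(v_l(S)),\qquad v_l(S)=\sum_{k\in S\cap C_l}v_{lk}.$$
For a table, let the $v_{lj}$ be $1/2,1/4,\dots$. Distinct subsets then have values of $v_l$ at least $2^{-\kappa}$ apart, and we interpolate linearly. For MNL weights $u_j$, take $v_{lj}=u_j/\kappa$ and $\varphi_{lj}(z)=\min\{1,(1+u_j)/(1+\kappa z)\}$.

## 3 Approximations

### 3.1 The rate model

A *class* is a pair $e=(l,j)$ with $j\in C_l$. We write $r_e,A_e,\varphi_e$ for $r_j,A_j,\varphi_{lj}$, and call $\{l,j\}\cup A_j$ the *scope* of $e$. Given peak rates $\nu=(\nu_e)$, put
$$\nu_e(S)=\nu_e\,\mathbf 1[j\in S]\,\varphi_e(v_l(S)).$$
Let $Q(\nu)$ be the set of nonnegative vectors dominated by a convex combination of the vectors $\nu(S)$.

In the *rate model*, time runs over $[0,1]$ and the firm chooses a predictable $q(t)\in Q(\nu)$. Sales of class $e$ occur with intensity $q_e(t)$, which must vanish once a resource in $A_e$ is exhausted. Let $V(\nu)$ be the optimal expected revenue. The given instance corresponds to $\nu^0_e=T\lambda_lP^l_j(\{j\})$.

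We often run a policy on a mixture of real and simulated sales whose total intensities are the ones it requests. Intensities determine the law of a point process [5], so the policy behaves as before. The real stock is never below the stock the policy sees. We use three further facts.

**(F1)** Some optimal policy has $q(t)=\nu(S(t))$, where $S(t)$ contains only products in stock. Indeed, the state space is finite, so an optimal policy maximizes the Hamiltonian [22]. This is linear in $q$, with one margin per product. By (A1), products that are out of stock or have nonpositive margin can be removed from any offer set without loss.

**(F2)** Let $\nu'\le\nu$. Every policy for $\nu'$ is a policy for $\nu$. Conversely, if a policy for $\nu$ earns $U_e$ from class $e$, then $V(\nu')\ge\sum_e(\nu'_e/\nu_e)U_e$, by simulating the missing sales.

**(F3)** We have $\nu/(4\Lambda)\in Q(\nu)$. To see this, offer each product independently with probability $1/(2\Lambda)$. Given that $j$ is offered, the expected value of $\varphi_e(v_l(S))$ is at least $1/2$.

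To *delete* a set of vertices means to remove them, the products that use a removed resource, and the classes whose scopes meet the set. By (A1) and (F2), the value falls by at most the revenue that an optimal policy earns from the removed classes.

**Proposition 2.**
*(a) If $T\ge2/\varepsilon^3$, then $V(\nu^0)\ge(1-2\varepsilon)V^{DP}$.*

*(b) Let $\nu\le\nu^0$. Suppose a rate policy earns $U$ and at each time names a set $S(t)$ with $q(t)\le\nu(S(t))$. Then it yields a policy for (1) that earns at least $(1-\varepsilon)U-\sum_er_e\nu_e/(\varepsilon^2T)$.*

**Proof.** (a) Play one period of the optimal policy for (1) at each tick of a Poisson clock of rate $(1+\varepsilon)T$. This is a policy for the rates $(1+\varepsilon)\nu^0$. By Chebyshev's inequality there are at least $T$ ticks with probability at least $1-\varepsilon$, independently of the sales. Now apply (F2).

(b) Any nonnegative vector $(s_j)\le(P_j(S))$ is the vector of sale probabilities of a random subset of its support. This is sub-assortment sampling [14]. Give the support $S_1$ the probability $\theta=\min_{j\in S_1}s_j/P_j(S_1)$ and subtract $\theta P(S_1)$. By (A1) the remainder is at most $(1-\theta)P(S_2)$ on its support $S_2\subsetneq S_1$, so we can repeat.

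Run a clock of rate $(1-\varepsilon)T$. At a tick at time $t$, use the next real period to sell $j$ with probability $\sum_lq_{lj}(t)/T$. Label the sale $(l,j)$ with probability proportional to $q_{lj}(t)$. Real sales then have intensity $(1-\varepsilon)q(t)$ as long as periods remain, and we simulate the rest. The periods run out with probability at most $1/(\varepsilon^2T)$, and $q_e\le\nu_e$ at all times. □

### 3.2 A shallow tree

**Proposition 3.** *One can compute in polynomial time a bounded list of vertex sets with two properties.*

1. *For at least one set, deletion preserves a fraction $1-2(\kappa+2)\varepsilon$ of $V(\nu^0)$.*
2. *For every set, the remaining vertices and one extra root can be arranged, in polynomial time, in a rooted tree of bounded depth in which each scope lies on a root-to-leaf path.*

**Proof.** Let $a=1/\varepsilon$. The vertices of a graph with no $K_\kappa$ minor can be partitioned in polynomial time into $a$ parts so that removing any one part leaves treewidth $O_\kappa(a)$ [9, 10]. Remove a random part, and extend the rest to a chordal graph of bounded clique number $k$ [4].

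We continue as in Dvořák and Sereni [11]. Split each component into breadth-first layers. In a chordal graph with an edge, each layer has a smaller clique number than the graph. Moreover, for each component of the graph beyond a given layer, its neighbors in that layer form a clique. Remove every $(ak)$-th layer, starting at a random offset. Recurse within the remaining layers with the same period, using one offset per level of recursion.

By induction on the clique number, what remains carries a rooted forest of depth at most $(ak)^k$ in which every edge of the graph joins a vertex to an ancestor. Indeed, a clique lies on a root-to-leaf path in the forest of its layer, so whatever is attached to it can be hung below that path. There are boundedly many random outcomes, and each vertex is removed with probability at most $2\varepsilon$. A scope has at most $\kappa+2$ vertices, which proves the first property.

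For the second, rebuild the forest from the top. In each component of the unplaced vertices, take the vertex that is highest in the old forest, together with its unplaced resources if it is a product. Put these on a path, and hang the recursively built trees of the remaining components below it.

The unplaced part of a scope is always connected, because it either contains the product or consists of at most the segment. So each scope ends up on one path. The depth grows by a factor of at most $\kappa+1$. Finally add a common root. □

Fix one of these trees, with at most $d$ vertices on any root-to-leaf path. The *position* of a class is the lowest vertex of its scope.

### 3.3 Bounding the load

The demand for a resource may exceed its capacity by any factor. We show that most such demand can be discarded, because the lost sales can be replaced at the end of the horizon at no lower price.

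**Proposition 4.** *For a bounded number $B$, one can compute from $\nu$ rates $\nu'\le\nu$ such that*
$$\sum_{e:\,i\in A_e}\nu'_e\le Bc_i\ \ \text{for all }i,\qquad V(\nu')\ge(1-(\kappa+2)\varepsilon)V(\nu),\qquad\sum_er_e\nu'_e\le8\kappa\Lambda B\,V(\nu').$$

**Proof.** Put
$$\beta=\frac{\varepsilon}{\kappa2^{d+\kappa+2}\Lambda},\qquad D=\Big\lceil2d+\frac{16}{\beta\varepsilon^{\kappa+1}}\Big\rceil,\qquad B_k=D^{\kappa+1-k},\qquad B=B_1.$$
For nonempty $A\subseteq I$, let $c(A)=\min_{i\in A}c_i$ and $\mathrm{load}(A)=\sum_{e:A\subseteq A_e}\nu'_e$.

*The rates.* Start from $\nu'=0$ and take the classes in order of nonincreasing price. Raise each $\nu'_e$ as far as possible, up to $\nu_e$, subject to $\mathrm{load}(A)\le B_{|A|}c(A)$ for all nonempty $A\subseteq A_e$. This gives the first inequality.

If $\nu'_e<\nu_e$, some $A\subseteq A_e$ is tight at that moment. Fix one and call it the *core* of $e$. No later class that uses all of $A$ is raised. Hence every class $e'$ with $A\subseteq A_{e'}$ and $\nu'_{e'}>0$ has a price at least that of every class with core $A$.

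Let $A$ be a core of size $k$. Let $E_A$ be the set of classes $e$ with $A\subseteq A_e$ whose *petal* $A_e\setminus A$ lies strictly below all of $A$ in the tree. Any other class using all of $A$ also uses one of the at most $d$ ancestors, outside $A$, of the lowest element of $A$. Therefore
$$\sum_{e\in E_A}\nu'_e\ge(B_k-dB_{k+1})c(A)\ge B_kc(A)/2.\tag{2}$$

*A policy for $\nu'$.* Mark each resource as *reserved* independently with probability $\varepsilon$. During $[0,1-\varepsilon]$, run an optimal policy for $\nu$, accelerated by the factor $1/(1-\varepsilon)$, on real and simulated sales.

Write $\theta_e=\nu'_e/\nu_e$. A fraction $(1-\varepsilon)\theta_e$ of the sales of class $e$ is real, provided that $A_e$ contains no reserved resource. These intensities lie in $Q(\nu')$. A disjoint fraction $1-\theta_e$ is simulated and creates an *order* at the core $A$ of $e$, provided that $A$ contains no reserved resource. An order holds one unit of each resource of $A$. There are at most $c(A)$ orders at $A$.

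During $[1-\varepsilon,1]$, open an independent Poisson stream of requests for each core $A$ and each $e\in E_A$. Its expected number of requests is
$$m_{A,e}=\beta\nu'_e/B_{|A|+1}.$$
The total intensity for class $e$ is at most $2^\kappa\beta\nu'_e/\varepsilon\le\nu'_e/(4\Lambda)$, which (F3) permits. Accept a request if an order at $A$ is unfilled and all resources of the petal are reserved and in stock. The sale fills that order, at no lower price.

*The orders are filled with high probability.* The load constraint for $A\cup\{i\}$ gives, for $i\notin A$,
$$\sum_{e\in E_A:\,i\in A_e}m_{A,e}\le\beta\min\{c(A),c_i\}.\tag{3}$$
Let $Y$ count the requests for core $A$ whose petals are entirely reserved, and let $m=\mathbb EY$. By (2),
$$m\ge\varepsilon^\kappa\beta Dc(A)/2\ge8c(A)/\varepsilon.$$
Disjoint petals are reserved independently, so (3) gives $\operatorname{Var}Y\le m+m\kappa\beta c(A)\le2mc(A)$. Thus $\Pr(Y<m/2)\le\varepsilon$.

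Call a request counted in $Y$ *crowded* if some resource $i$ of its petal lies in the petals of at least $c_i$ other requests. A resource lies below at most $2^d$ cores. By (3), it therefore lies in the petals of at most $2^d\beta c_i$ requests in expectation. Given one request of a Poisson process, the others have their original law. Markov's inequality thus bounds the expected number of crowded requests by $\kappa2^d\beta m\le\varepsilon m/4$.

So with probability at least $1-2\varepsilon$ there are at least $m/4\ge c(A)$ uncrowded requests with reserved petals. In that case every order at $A$ is filled. This event and the reservations are independent of the accelerated run. Each sale of that run therefore yields at least its price with probability at least $1-(\kappa+2)\varepsilon$. This proves the second inequality.

For the third, accept requests at the constant intensities $\nu'_e/(4\kappa\Lambda B)$ while stock lasts. Each resource is exhausted with probability at most $1/(4\kappa)$, so this policy earns at least $\sum_er_e\nu'_e/(8\kappa\Lambda B)$. □

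From now on $\nu$ denotes the reduced rates. Put
$$W=\sum_er_e\nu_e,\qquad\gamma=\frac{\varepsilon}{8\kappa\Lambda B}.$$
Since $\gamma W\le\varepsilon V(\nu)$, we can afford additive errors of order $\gamma W$.

### 3.4 Blocks and counters

**Counters.** Choose a multiple $K$ of $1/\varepsilon$ with
$$K\ge\frac{6\kappa}{\varepsilon^2\gamma},\qquad\kappa(1+\kappa BK+\Lambda)\exp(-\varepsilon^2K/3)\le\gamma.$$
Resource $i$ is *small* if $c_i\le K$ and *large* otherwise. We track it by a counter $y_i$, which starts at $y^0_i=c_i$ if $i$ is small and at $y^0_i=(1+\varepsilon)K$ if $i$ is large. A sale *hits* each of its resources independently, with probability $\tau_i=\min\{1,K/c_i\}$. By Proposition 4,
$$\sum_{e:\,i\in A_e}\nu_e\tau_i\le BK.\tag{4}$$

**Weights.** Let $W_i$ be the sum of $r_e\nu_e$ over the classes that use $i$, and $W_l$ the same sum over the classes of segment $l$. Give class $e=(l,j)$ the weight
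$$w_e=r_e\nu_e+\nu_e\sum_{i\in A_e}W_i\tau_i+\Lambda W_lv_{lj}.$$
By (4), the total weight $\bar W$ is at most $(1+\kappa BK+\Lambda)W$. For a vertex $x$, let $w(x)$ be the total weight of the classes positioned in the subtree of $x$. Then $W_i\le w(i)$ and $\sum_xw(x)\le d\bar W$.

**Blocks.** Given $0<\delta<\eta\le1/2$, call a vertex $x$ with parent $x'$

- *heavy* if $w(x)>\eta\,w(x')$,
- *light* if $w(x)\le\delta\,w(x')$,
- *medium* otherwise.

In §4.3 we specify $\delta$ as a function $\delta(\eta)$. Put $\eta_0=1/2$ and $\eta_{k+1}=\delta(\eta_k)$. A class is positioned at or below a medium vertex for at most $d$ of the pairs $(\eta_k,\eta_{k+1})$. So for one of the first $\lceil d/\gamma\rceil$ pairs, these classes have $\sum r_e\nu_e\le\gamma W$.

Take that pair as $(\eta,\delta)$ and delete the subtrees of all medium vertices. This costs at most $\gamma W$. We keep the old values of all weights. A product removed because it lost a resource stays in the tree as an idle vertex.

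A *block* is a component of the edges that join heavy vertices to their parents. A vertex has fewer than $1/\eta$ heavy children, so a block has at most $N=\lceil\eta^{-d}\rceil$ vertices. The blocks form a tree of depth at most $d$. Let $\mathcal P_b$ consist of block $b$ and its ancestors, and $\mathcal T_b$ of $b$ and its descendants. Constants in $O_\eta(\cdot)$ may depend on $\kappa,\varepsilon,\eta$, but not on $\delta$ or on the number $M$ introduced below.

**Channels.** A *channel* of a block is a nonempty set $g$ of its resources. A sale that hits at least one resource is *charged* to one channel, namely the set of its hits in the highest block that it hits. Let $\alpha_{eg}$ be $\nu_e$ times the probability that a sale of class $e$ is charged to $g$. Then $\sum_e\alpha_{eg}\le BK$. Put $W_g=\sum_{i\in g}W_i$.

**The counter model.** An *action* $a$ specifies

- an offer bit $x_j\in\{0,1\}$ for each product,
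- a declared index $z_l\in[0,1]$ for each segment,
- a declared rate $\rho_g\in[0,BK]$ for each channel.

The declared values are multiples of a mesh $\zeta$, fixed in Proposition 5. Channel $g$ fires with intensity $\rho_g$, and no two channels fire at once. A firing changes $y$ to $y-g$, meaning that each positive counter in $g$ falls by one. The total intensity in a block is at most $R=2^NBK$.

The firm may declare any values, but it pays for inaccurate ones. For $e=(l,j)$ put
$$f_e(a,y)=x_j\,\varphi_e(z_l)\prod_{i\in A_e}\mathbf 1[y_i\ge1].$$
Define the *balances*
$$Z_g=W_g\Big(\sum_e\alpha_{eg}f_e-\rho_g\Big),\qquad Z_l=\Lambda W_l\Big(\sum_jv_{lj}x_j-z_l\Big).$$
Each balance belongs to the block of its channel or segment. Reward accrues at the rate
$$\Psi(a,y)=\sum_er_e\nu_ef_e-\sum_g|Z_g|-\sum_l|Z_l|.$$
A *control* is a predictable action process, with respect to any filtration in which the channels have the declared intensities.

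**Proposition 5.** *For a mesh $\zeta$ depending only on $\kappa,\varepsilon,\eta$, some control has expected reward at least $V(\nu)-3\gamma W$.*

**Proof.** After the deletion, take an optimal rate policy of the form (F1). It earns at least $V(\nu)-\gamma W$. Let $x$ indicate $S(t)$, and put $f^*_e=x_j\varphi_e(v_l(S(t)))$.

Sales are charged to $g$ with intensity $\sum_e\alpha_{eg}f^*_e$. Round this down to the mesh to get $\rho_g$, and thin the charges accordingly to get the firings. Round $v_l(S(t))$ down to get $z_l$.

The counter of a small resource is never below its stock. The counter of a large resource reaches zero only if at most $c_i$ sales produce $(1+\varepsilon)K$ hits. By the Chernoff bound this has probability at most $\exp(-\varepsilon^2K/3)$. Hence
$$\mathbb E|f_e-f^*_e|\le\Lambda\zeta+\kappa\exp(-\varepsilon^2K/3).$$
We have $\sum_gW_g\alpha_{eg}\le\nu_e\sum_{i\in A_e}W_i\tau_i$ and $\sum_gW_g\le2^N\kappa W$. So the reward falls short of the revenue by at most
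$$\big(\Lambda\zeta+\kappa\exp(-\varepsilon^2K/3)\big)\bar W+\zeta(2^N\kappa+\Lambda)W.$$
This is at most $2\gamma W$ for small $\zeta$. □

The reward splits over the blocks. Write each $-|Z|$ as the minimum of $\pi Z$ over a multiplier $\pi\in[-1,1]$. Assign the terms involving $f_e$ or $v_{lj}x_j$ to the block containing the position of the class. Assign the terms in $\rho_g$ and $z_l$ to the block of their balance. This gives
$$\Psi(a,y)=\min_\pi\sum_bF_b(a,\pi,y).$$
Here $F_b$ is affine in $\pi$, and it depends only on actions, multipliers and counters in $\mathcal P_b$.

Let $\omega_b$ be $(1+\kappa R+\Lambda)\,w(x)$, where $x$ is the top vertex of $b$. The terms of class $e$ have total size at most $w_e$. The terms in $\rho_g$ and $z_l$ within $\mathcal T_b$ have total size at most $(\kappa R+\Lambda)w(x)$. The top vertex of every child block is light. Therefore
$$\sum_{u\in\mathcal T_b}\sup|F_u|\le\omega_b,\qquad\sum_{u\in\mathcal T_b}\omega_u\le d\omega_b,\qquad\sum_{u\text{ child of }b}\omega_u^2\le\delta\omega_b^2.\tag{5}$$
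At the root, $\omega_b=O_\eta(W)$.

### 3.5 The plan linear program ($PLP$)

Divide $[0,1]$ into $M\ge R$ *stages* of length $h=1/M$, and each stage into $M^2$ equal *slots*. A *stage action* $\mathbf a$ lists one action for each slot.

In the *staged model* the counters are frozen during a stage. The reward of the stage is $h$ times the slot average of $\Psi$. At its end, each block independently draws an *outcome*. Channel $g$ of the block fires with probability $p_g(\mathbf a)$, defined as $h$ times the slot average of $\rho_g$. With the remaining probability no channel of the block fires.

A *history* for $b$ lists the outcomes of the blocks of $\mathcal P_b$ in past stages. An $m$-stage *plan* $\sigma_b$ assigns a stage action of $b$ to every history of length less than $m$. A *counterplan* $\pi_b$ assigns to every such history a multiplier for each slot and each balance of $b$. The number of plans and the dimension of $\pi_b$ depend only on $\kappa,\varepsilon,\eta,M$.

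The plans on $\mathcal P_b$ determine the law of the process on $\mathcal P_b$. Let $F^m_b(\sigma,\pi,y)$ be the expected contribution of $F_b$ over $m$ stages, starting from $y$. It is affine in the multipliers, so we can write
$$F^M_b(\sigma,\pi,y^0)=\mathrm{rev}_b(\sigma)+\sum_k\pi_k\Gamma_{b,k}(\sigma).$$
Here $\sigma$ lists the plans on $\mathcal P_b$, and $k$ runs over the coordinates of their counterplans. The coefficients are computed by enumerating histories.

The program has a variable $\xi_b(\sigma)\ge0$ for each block $b$ and each list $\sigma$ of $M$-stage plans on $\mathcal P_b$:
$$
(PLP)\quad\begin{aligned}\max\ \ &\sum_{b,\sigma}\xi_b(\sigma)\,\mathrm{rev}_b(\sigma)-\sum_{b,\sigma}\ \sum_{k\text{ of }\pi_b}\Big|\sum_{u\in\mathcal T_b}\ \sum_{\sigma'\text{ extending }\sigma}\xi_u(\sigma')\,\Gamma_{u,k}(\sigma')\Big|\\
\text{s.t.}\ \ &\sum_{\sigma_b}\xi_b(\sigma,\sigma_b)=\xi_{\mathrm{parent}(b)}(\sigma)\qquad\text{for all }b\text{ and }\sigma.\end{aligned}
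$$
At the root the right side is $1$. The equalities play the role of the product cuts. After the absolute values are linearized, there are boundedly many variables and constraints per block.

## 4 Near-equivalence of $PLP$ and the dynamic program

### 4.1 The linear program is almost an upper bound

A general control can base each decision on all counters, whereas a plan sees only one path of the tree. To compare them we use a game played down the tree. Each block picks a plan, an adversary picks its counterplan, and then the children move.

A *context* $\chi$ for $b$ lists the counters, plans and counterplans of the strict ancestors of $b$. Let $\chi^+$ denote $\chi$ extended by those of $b$. Define
$$\Phi^m_b(\chi;y)=\max_{\sigma_b}\min_{\pi_b}\Big[F^m_b+\sum_{u\text{ child of }b}\Phi^m_u(\chi^+;y)\Big].$$
Write $\Phi^m(y)$ for the value at the root, with $\Phi^0=0$.

We show that $\Phi$ nearly satisfies the Bellman inequality. The reason is that a block sees its children only through a sum of many small terms, and such a sum stays close to its compensator.

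**Proposition 6.** *Every control has expected reward at most*
$$\Phi^M(y^0)+\big(O_\eta(h)+O_{\eta,M}(\sqrt\delta)\big)W.$$

**Proof.** Consider a stage with $m\ge1$ stages to go, and condition on everything before it. Let $y$ and $y'$ be the counters at its start and end. We prove
$$\mathbb E\Big[\int_{\text{stage}}\Psi\,dt+\Phi^{m-1}(y')\Big]\le\Phi^m(y)+\big(O_\eta(h^2)+O_{\eta,M}(\sqrt\delta)\big)W.\tag{6}$$
Summing over the stages then gives the result.

*Step 1: a game with chance moves.* Let $p=(p_g)$ be nonnegative, with sum at most $hR$ on each block. Consider the $(m-1)$-stage game in which each block, just before it moves, draws an outcome according to $p$. For counters $y^+_b$ of block $b$, define recursively
$$
\begin{aligned}
H_b(\chi,y^+_b;p)&=\max_{\sigma_b}\min_{\pi_b}\Big[F^{m-1}_b+\sum_{u\text{ child of }b}\bar H_u(\chi^+;p)\Big],\\
\bar H_b(\chi;p)&=H_b(\chi,y_b;p)+\sum_{g\text{ of }b}p_g\big[H_b(\chi,y_b-g;p)-H_b(\chi,y_b;p)\big].
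\end{aligned}
$$
In the first line, $F_b^{m-1}$ and $\chi^+$ use the counters $y^+_b$. Write $\bar H(p)$ for the value of $\bar H_b$ at the root.

Max-min is nonexpansive in the supremum norm. An affine function bounded by $s$ on a cube $[-1,1]^n$ is $s$-Lipschitz in that norm. So by (5), $H_b$ and $\bar H_b$ are bounded by $\omega_b$ and are $\omega_b$-Lipschitz in the multipliers of $\chi$. By induction from the leaves, replacing $p$ by $p'$ changes either function by at most
$$2\sum_{u\in\mathcal T_b}\omega_u\sum_{g\text{ of }u}|p_g-p'_g|.\tag{7}$$
In particular, replacing $p$ by $0$ changes them by at most $2dhR\,\omega_b$.

*Step 2: realized firings can be replaced by chance moves.* Let $n_g$ be the number of firings of $g$ in the stage, and now let $p_g=\int_{\text{stage}}\rho_g\,dt$, which is random. For a block $u$ put
$$
\begin{aligned}
X_u(\chi)&=H_u(\chi,y'_u;p)-\bar H_u(\chi;p),\\
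Y_u(\chi)&=\sum_{g\text{ of }u}(n_g-p_g)\big[H_u(\chi,y_u-g;0)-H_u(\chi,y_u;0)\big].
\end{aligned}
$$
For fixed $\chi$, the brackets in $Y_u$ are known at the start of the stage and are bounded by $2\omega_u$. So $Y_u(\chi)$ is a martingale increment.

The total number $n_u$ of firings in $u$ is dominated by a Poisson variable of mean $hR$. If $n_u\le1$, then $X_u$ is given by the formula for $Y_u$ with $p$ in place of $0$. In that case (7) gives
$$|X_u-Y_u|\le4dhR\,\omega_u(n_u+hR).$$
If $n_u\ge2$, then $|X_u-Y_u|\le4\omega_un_u(n_u-1)$. Hence
$$\mathbb E\sup_\chi|X_u(\chi)-Y_u(\chi)|=O_\eta(h^2)\,\omega_u.\tag{8}$$

Now fix $b$ and sum over its children $u$. No two channels fire at once, so the compensated counts are orthogonal. For each fixed context, $\sum_uY_u(\chi)$ therefore has mean zero and, by (5), variance at most
$$4hR\sum_u\omega_u^2\le4\delta\omega_b^2.$$
Round the multipliers in $\chi$ to a grid of mesh $h$. This changes $Y_u$ by at most $2h\omega_u(n_u+hR)$, whose expectation is $O_\eta(h^2)\omega_u$. The number of rounded contexts depends only on $\kappa,\varepsilon,\eta,M$. Bounding the maximum over them by the sum, and using (8), we obtain
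$$\mathbb E\sup_\chi\Big|\sum_{u\text{ child of }b}X_u(\chi)\Big|\le\big(O_\eta(h^2)+O_{\eta,M}(\sqrt\delta)\big)\omega_b.\tag{9}$$

Let $\mathrm{Err}_b=\sup_\chi|\Phi^{m-1}_b(\chi;y')-H_b(\chi,y'_b;p)|$. Nonexpansiveness gives
$$\mathrm{Err}_b\le\sum_{u\text{ child of }b}\mathrm{Err}_u+\sup_\chi\Big|\sum_{u\text{ child of }b}X_u(\chi)\Big|.$$
We sum (9) over all blocks, using (5). At the root the context is empty and $\mathbb EY=0$, so (8) gives $|\mathbb EX|=O_\eta(h^2)W$. It follows that
$$\mathbb E\,\Phi^{m-1}(y')\le\mathbb E\,\bar H(p)+\big(O_\eta(h^2)+O_{\eta,M}(\sqrt\delta)\big)W.\tag{10}$$

*Step 3: the control can be replaced by a stage action.* The probability that a channel on $\mathcal P_b$ fires during the stage is at most $dhR$. Freezing the counters at $y$ therefore changes the expected reward of the stage by $O_\eta(h^2)W$.

Draw $M^2$ independent uniform times in the stage, and let $\mathbf a$ list the actions taken at these times. Condition on the trajectory. The staged reward $\Psi_h(\mathbf a,y)$ has mean $\int_{\text{stage}}\Psi(a(t),y)\,dt$. Each $p_g(\mathbf a)$ has mean $p_g$ and standard deviation at most $h^2BK$. By (7),
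$$\mathbb E\Big[\int_{\text{stage}}\Psi\,dt+\bar H(p)\Big]\le\max_{\mathbf a}\big[\Psi_h(\mathbf a,y)+\bar H(p(\mathbf a))\big]+O_\eta(h^2)W.\tag{11}$$

*Step 4: composing the games.* We claim that, for every $\mathbf a$,
$$\Psi_h(\mathbf a,y)+\bar H(p(\mathbf a))\le\Phi^m(y).\tag{12}$$
Restrict every block in the $m$-stage game to plans that begin with its part of $\mathbf a$. This cannot raise the value.

A restricted plan of $b$ consists of one $(m-1)$-stage plan $\sigma_b[o]$ for each vector $o$ of first-stage outcomes on $\mathcal P_b$. A counterplan consists of first-stage multipliers and one counterplan $\pi_b[o]$ for each $o$. We show by induction from the leaves that the restricted value at $b$ is the sum of two terms:

- the first-stage contribution of $\mathcal T_b$, minimized over the first-stage multipliers in $\mathcal T_b$;
- the expectation of $\bar H_b(\chi[o'];p(\mathbf a))$ over the first-stage outcomes $o'$ of the strict ancestors, where $\chi[o']$ is the context that follows $o'$.

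If this holds for the children, the expression to be optimized at $b$ has two parts. The first involves only first-stage multipliers. The second is
$$\sum_o\Pr(o)\Big[F^{m-1}_b+\sum_{u\text{ child of }b}\bar H_u\Big],$$
where the bracket is evaluated after $o$ and involves only the variables $\sigma_b[o]$ and $\pi_b[o]$ of $b$. The max-min of a sum in disjoint variables is the sum of the max-mins. This completes the induction. At the root the two terms are those on the left of (12).

Inequalities (10), (11) and (12) give (6). □

**Proposition 7.** *The value of $(PLP)$ is at least $\Phi^M(y^0)$. An optimal solution yields random plans whose expected reward in the staged model is at least $PLP-O_\eta(\sqrt\delta)W$.*

**Proof.** Replace each absolute value by a minimum over a multiplier. The objective becomes the minimum, over tables $\pi_b(\sigma)$ indexed by the plans on $\mathcal P_b$, of the bilinear function
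$$\sum_{b,\sigma}\xi_b(\sigma)\,F^M_b(\sigma,\pi(\sigma),y^0).$$
By the minimax theorem we may fix the tables first. Let the blocks, from the top down, choose plans attaining the maximum in the definition of $\Phi^M_b$, with the counterplans read from the tables. This is an integral feasible solution with payoff at least $\Phi^M(y^0)$.

For the second claim, sample plans from the top down. Given the plans $\sigma$ of its ancestors, block $b$ chooses $\sigma_b$ with probability $\xi_b(\sigma,\sigma_b)/\xi_{\mathrm{parent}(b)}(\sigma)$, independently of its siblings. The plans on $\mathcal P_b$ then have law $\xi_b$. So the expected revenue is the first term of the objective.

Fix a stage, a slot and a balance $Z$ of $b$. Let $\mathcal H$ consist of the plans and the history on $\mathcal P_b$. For the corresponding coordinate $k$, the sum inside the absolute value in $(PLP)$ equals the slot length times the expectation of $Z$ on the event that $\mathcal H$ takes the specified value. Thus $(PLP)$ charges $\mathbb E\big|\mathbb E[Z\mid\mathcal H]\big|$, where the staged model charges $\mathbb E|Z|$.

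Given $\mathcal H$, the contribution of $b$ itself to $Z$ is fixed. The subtrees of the children of $b$ evolve independently, and that of child $u$ contributes at most $\omega_u$ in absolute value. By (5),
$$\mathbb E\big|Z-\mathbb E[Z\mid\mathcal H]\big|\le\sqrt\delta\,\omega_b.$$
A block has at most $2^N+N$ balances. Summing over blocks and averaging over slots gives the claim. □

### 4.2 From plans to a policy

**Proposition 8.** *Random plans with expected staged reward $U_0$ yield a rate policy that earns at least*
$$(1-3\varepsilon)\big(U_0-\gamma W-O_\eta(h+\delta)W\big).$$

**Proof.** *The policy.* We maintain the counters of the staged model. In each slot the plans give an action. Let $S=\{j:x_j=1\}$, and sell class $e$ with intensity
$$q_e=(1-3\varepsilon)\min\{\nu_ef_e,\ \nu_e(S)\}$$
as long as its resources are in stock.

Add simulated sales to bring the intensity up to $(1-3\varepsilon)\nu_ef_e$, and call all these sales *eligible*. Add further simulated sales, called *ineligible*, with intensity $3\varepsilon\nu_ef_e$. Every sale, real or not, draws its hits and is charged as in §3.4. Given the past, the numbers of charges to the channels in a stage are independent Poisson variables. The mean $m_g$ for channel $g$ is $h$ times the slot average of $\sum_e\alpha_{eg}f_e$.

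At the end of the stage, adjust each count to a Poisson variable of mean $p_g=p_g(\mathbf a)$, by discarding charges at random or adding dummy ones. Then treat each block separately, writing $P=\sum_gp_g\le1$ for its total.

If exactly one charge remains, its channel is the outcome. Otherwise choose channel $g$ with probability proportional to $p_g(1-\exp(-P))$, and no firing with probability proportional to $1-P$. Channel $g$ then fires with probability exactly $p_g$, independently across blocks. So the counters have the law of the staged model.

*The revenue.* Say that $i$ *fails* at time $t$ if it is exhausted while $y_i\ge1$. By the Lipschitz property of $\varphi_e$,
$$\frac1{1-3\varepsilon}\sum_er_eq_e\ \ge\ \sum_er_e\nu_ef_e-\sum_l|Z_l|-\sum_iW_i\,\mathbf 1[i\text{ fails}].\tag{13}$$
A failure of $i$ at time $t$ requires one of the following five events.

1. *A charge to a channel containing $i$ was discarded.* In one stage a charge to $g$ is discarded with probability at most $\mathbb E|m_g-p_g|$. Also, $W_g|m_g-p_g|$ is at most $h$ times the slot average of $|Z_g|$. Weighted by $W_i$ and summed over $i$, these events therefore cost at most the expected penalty $\int\sum_g\mathbb E|Z_g|\,dt$ of the staged model.

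2. *Two or more charges remained in the block of $i$ in some stage.* This has probability at most $M(hR)^2=hR^2$.

3. *Resource $i$ was hit in the current stage.* By (4), this has probability at most $hBK$.

4. *A sale hit both $i$ and a resource $i'$ in a higher block.* A light vertex separates $i$ from $i'$, so $W_i\le w(i)\le\delta w(i')$. By (4), the weighted sum of the probabilities of these events is at most
$$\sum_{i'}BK\,\kappa\,\delta\,w(i')\le\kappa dBK\delta\bar W.$$

5. *None of the above occurred.* Then every hit on $i$ has lowered its counter, so $i$ was exhausted with fewer than $y^0_i$ hits. This is impossible if $i$ is small. If $i$ is large, note that successive sales using $i$ are independently eligible with probability $1-3\varepsilon$, and hit $i$ with probability $K/c_i$. Among the first $\lceil(1+2\varepsilon)c_i\rceil$ of them, the expected number of eligible sales is at most $(1-\varepsilon/2)c_i$. The expected number of hits lies between $(1+2\varepsilon)K$ and $2K$. By Chebyshev's inequality, except with probability $6/(\varepsilon^2K)\le\gamma/\kappa$, fewer than $c_i$ are eligible and at least $(1+\varepsilon)K$ are hits. In that case $i$ is not exhausted before it has received $y_i^0$ hits.

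Since $\sum_iW_i\le\kappa W$, integrating (13) proves the proposition. □

### 4.3 Proof of Theorem 1

Given $\eta$, first choose $M\ge R$ and then $\delta=\delta(\eta)<\eta$, so that the $O$-terms in Propositions 6, 7 and 8 total at most $\gamma W$ in each proposition. These choices depend only on $\kappa,\varepsilon,\eta$. Thus the sequence $(\eta_k)$ in §3.4 is well defined, and all parameters are bounded.

Propositions 5, 6 and 7 give $PLP\ge V(\nu)-4\gamma W$. Propositions 7 and 8 give a rate policy that earns at least
$$U'=(1-3\varepsilon)(PLP-3\gamma W)\ge(1-10\varepsilon)V(\nu).$$
We do this for every set in Proposition 3 and keep the largest $U'$. By Propositions 3 and 4,
$$U'\ge(1-O(\kappa\varepsilon))\,V(\nu^0).$$
This is a polynomial-time approximation scheme for the rate model, with no condition on $T$.

Let $T_0=2/(\varepsilon^2\gamma)$. If $T\ge T_0$, Proposition 2 turns the rate policy into a policy for (1). It earns at least
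$$U=(1-\varepsilon)U'-\gamma W\ge(1-O(\kappa\varepsilon))V^{DP}.$$
The total intensity of simulated sales is $O(|J|T)$, so each period takes expected polynomial time.

If $T<T_0$, then (1) has at most $(|J|+1)^{T_0}$ reachable states, and we solve it approximately by backward induction. Given approximate values $\tilde V_{t+1}\ge0$, the maximization in (1) is a rate model without resources. Its products are those in stock with positive margin, and its prices are the margins.

Apply the scheme above to this model with accuracy $\varepsilon/T_0$, and add the certified nonnegative value to $\tilde V_{t+1}(c)$ to obtain $\tilde V_t(c)$. To realize that value, take the intensities of the rate policy at a uniformly random time and use sub-assortment sampling. By induction, the resulting policy earns at least $\tilde V_0$, and $\tilde V_0\ge(1-\varepsilon/T_0)^{T}V^{DP}\ge(1-\varepsilon)V^{DP}$. □

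## 5 Applications

We assume (A1) and (A2) throughout this section.

### 5.1 Tree-structured consideration sets

The intersection graph of [24] joins each segment to its nonempty intersections with other consideration sets. Suppose that it is a forest and that every $|C_l|\le\kappa$. Use $C_l\cup\{l\}$ as the bag of segment $l$, and each intersection as its own bag. This is a tree decomposition of width at most $\kappa$ for the graph of segments and products.

If all but $\kappa$ resources are used by a single product each, the structure graph has treewidth at most $2\kappa$, and Theorem 1 applies. With such resources, this covers the star of sports tickets and the buy-up chains of [24].

### 5.2 Parallel flights and hotels

With a bounded number of segments and single-leg products, removing the segments leaves disjoint stars. So Theorem 1 covers any number of parallel flights and fare classes.

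A hotel with any number of nights also has bounded treewidth, provided that the lengths of stay and the numbers of room types and rates are bounded, and each segment considers stays within a bounded window of dates. Here the consideration sets may contain many cycles, and each product may use several resources.

Hub-and-spoke networks with a growing number of fully connected spokes contain large clique minors. They are not covered.

## 6 Limits of the structural result

### 6.1 Arbitrary structure graphs

A tree structure on the consideration sets alone is not enough.

**Proposition 9.** *Unless P = NP, the value $V^{DP}$ has no polynomial-time approximation scheme under (A1) and (A2) with $\kappa=3$, even when the consideration sets are disjoint singletons. For planar structure graphs it has no scheme with running time polynomial in $1/\varepsilon$.*

**Proof.** Take a three-dimensional matching instance with $n$ triples. Make each element a resource of capacity one. Make each triple a product of price one, with its own segment that always buys it when offered. Let $\lambda_l=1/n$ and $T=n^3$.

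Then $V^{DP}$ is within $n\exp(-n^2)$ of the size of a maximum matching. That size has no approximation scheme unless P = NP [18]. It is NP-hard to compute exactly when the incidence graph is planar [12], and attaching the segments preserves planarity. □

Every minor-closed class other than the class of all graphs excludes some complete graph. Theorem 1 and Proposition 9 therefore settle which minor-closed classes of structure graphs admit a scheme under (A1) and (A2), for $\kappa\ge3$ and assuming P ≠ NP.

### 6.2 Time-varying arrivals

A bounded number of changes in demand does no harm.

**Proposition 10.** *Theorem 1 remains true if the horizon consists of at most $\kappa$ phases, each with its own arrival probabilities and each longer than a constant depending on $\kappa$ and $\varepsilon$.*

**Proof.** With $n$ phases, give each an interval of length $1/n$. Make one copy of every class for each phase, active only in that phase. Apply Proposition 2 phase by phase.

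In Proposition 4, carry out the greedy selection, the accelerated run and the closing window within each phase. The closing windows are shorter by a factor $n$, and all $n$ of them share the reserved resources. Dividing $\beta$ by $n$ allows for both effects. The load bound and the bound on $W$ grow by factors that depend only on $n$.

In §3.4, multiply $f_e$ by the indicator of its phase, and assign the term $v_{lj}x_j$ to the first copy of $(l,j)$. Take $M$ to be a multiple of $n$. The functions $F_b$ now depend on the stage, but the proofs of Propositions 6–8 never use that they agree across stages. □

With unboundedly many changes the picture is different. A single shared product can then couple a different group of resources in each period. The next reduction adapts that of Papadimitriou et al. [23], whose instances have no restriction on their minors.

**Theorem 11.** *If the $\lambda_l$ may depend on the period, then for some $\varepsilon_0>0$ it is PSPACE-hard to approximate $V^{DP}$ within a factor $1-\varepsilon_0$. This holds under (A1) even if each product uses one resource, each segment considers at most two products, the intersection graph is a star together with isolated segments, and the structure graph has treewidth two.*

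**Proof.** In MAX-SSAT the variables of a 3-CNF formula are set in order, alternately by a player and by a fair coin. The player maximizes the expected number of satisfied clauses. The optimum $OPT$ is PSPACE-hard to approximate within some constant factor [7, Theorem 3.3].

For each clause fix three variables that include its own. Replace the clause by the conjunctions on these variables that satisfy it. If this gives $n$ conjunctions in all, then $OPT\ge n/16$. The number of true conjunctions equals the number of satisfied clauses. Let $n_x$ count the conjunctions that involve variable $x$, so that $\sum_xn_x=3n$.

Each literal $\ell$ of a variable $x$ is a resource of capacity one. It is used by a product $D^\ell$ of price $n_x$ and a product $O^\ell$ of price $3n^3$. A common product $A$ has price $2n^3$ and its own resource of capacity $T$.

First comes one period for each variable $x$, in order. If $x$ belongs to the player, a customer arrives who buys the first offered of $D^x,D^{\bar x}$. If $x$ is random, one of two segments arrives, each with probability $1/2$; one buys only $D^x$ and the other only $D^{\bar x}$. The literal left in stock is regarded as true.

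Then comes one period for each conjunction. For each of its three literals $\ell$, a segment that considers $\{A,O^\ell\}$ arrives with probability $1/(3n^3)$. It buys $A$ if offered, and otherwise $O^\ell$ if offered. Offering $A$ earns $2$ in expectation. Withholding it earns at most the number of the three literals in stock. So the best expected revenue of the period is $3$ if all three are in stock and $2$ otherwise.

If a policy makes no sale in the period of $x$, it forgoes $n_x$, and the extra literal helps in at most $n_x$ conjunctions. Hence $V^{DP}\le5n+OPT$. Conversely, follow an optimal strategy of the player. Some customer arrives in the second part with probability at most $1/n^2$, so $V^{DP}\ge5n+OPT-1/n$. Since $5n\le80\,OPT$, a sufficiently good constant-factor approximation of $V^{DP}$ gives one of $OPT$.

The only nonempty intersection of two consideration sets is $\{A\}$. Removing $A$ from the structure graph leaves disjoint paths, so the treewidth is two. □

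On these instances the tree theorem of [24] applies in every period. The deterministic linear program is thus easy, while the dynamic program is PSPACE-hard to approximate.

## 7 Conclusions

A tree structure on the consideration sets was known to make $CDLP$ tractable. We have shown that when the structure extends to the resources, the optimal policy itself can be approximated to any fixed accuracy in polynomial time. This holds under stationary arrivals and assumptions (A1) and (A2), for every structure graph that excludes a fixed minor and for arbitrary capacities. Product cuts remain the coordinating device, applied to contingency plans. Neither the structural condition nor the restriction on time variation can simply be dropped.

The constants in our scheme are far too large for direct use, and we have not implemented it. Whether small instances of $(PLP)$ perform well is an empirical question. We also leave open MNL segments with unbounded total attraction, and arbitrary time-varying arrivals when each segment considers a single product.
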